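# Vector Parallel-Machine Scheduling with Release Times and Submodular Penalties: The Best Ratio with Polynomially Many Value Queries Is $\Theta(\sqrt{\log d})$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scheduling of $n$ jobs with release times and $d$-dimensional processing vectors on identical machines. Jobs may be rejected, and the rejected set is charged by a nonnegative submodular function given by a value oracle. The goal is to minimize makespan plus penalty. Wang and Liu gave a 2-approximation for $d=1$ and suggested that the same ratio is possible for vectors. We give an $O(\sqrt{\log d})$-approximation that makes polynomially many queries and runs in expected time $d^{O(d)}$ times a polynomial. For $\log^4 n\le d\le n$, every algorithm with polynomially many queries has ratio $\Omega(\sqrt{\log d})$, whatever its running time. For $d\le n$, a constant ratio is attainable in polynomial time if and only if $d=O(\log\log n)$. For every fixed $d\ge 40$, the best polynomial-time ratio is $2+(\log n)^{-\Theta(1/d)}$, so the factor 2 can be approached but not attained. Our proofs also show that the configuration LP of classical vector scheduling has integrality gap $\Theta(\sqrt{\log d})$.

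**Keywords:** vector scheduling; submodular rejection penalty; approximation algorithm; value oracle; configuration LP

## 1. Introduction

Scheduling with rejection allows a scheduler to turn down jobs at a price. Bartal et al. [1] introduced it for identical machines, with the objective of makespan plus total penalty, and gave a polynomial-time approximation scheme (PTAS). Zhang and Lu [2] gave a 2-approximation in the presence of release times.

A set function $\pi$ is *submodular* if $\pi(X)+\pi(Y)\ge\pi(X\cup Y)+\pi(X\cap Y)$ for all $X,Y$. For submodular penalties, Liu and Li obtained ratio 2 on one machine with release times [3] and ratio $2-1/m$ on $m$ machines without release times [4]. Wang and Liu [5] obtained ratio 2 for parallel machines with release times. They proposed the vector version of their problem, and suggested that it might also have a 2-approximation. Vector scheduling with rejection had been studied on one or two machines [6–8].

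Without rejection, Chekuri and Khanna [9] gave a PTAS for vector scheduling in fixed dimension $d$. Bansal et al. [10] improved its running time to $\exp((1/\varepsilon)^{O(d\log\log d)})+O(nd)$ and showed that, under the Exponential Time Hypothesis, a doubly exponential dependence on $d$ is necessary. For general $d$, ratio $O(\log d/\log\log d)$ is known [11,12]. Sandeep [13] ruled out ratio $(\log d)^{1-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

The vector problem is not formalized in [5], and we define it as follows. There are $m$ identical machines, each with $d$ resources, and a set $J$ of $n$ jobs. Job $j$ has a release time $r_j\ge0$ and a vector $p_j\in\mathbb{Q}_{\ge0}^d$. An accepted job is assigned to one machine and uses its resource $k$ for $p_{jk}$ time units, not before $r_j$. The resources work independently, and each handles one job at a time. By the earliest release date rule, a machine finishes a set $X$ of jobs at time

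$$c(X)=\max_{j\in X}\ \max_{k\le d}\Big(r_j+\sum_{i\in X:\ r_i\ge r_j}p_{ik}\Big),\qquad c(\emptyset)=0.$$

Let $C(A)$ be the least makespan of $A\subseteq J$ on the $m$ machines. The penalty $\pi:2^J\to\mathbb{Q}_{\ge0}$ is submodular with $\pi(\emptyset)=0$, and need not be monotone. We seek an accepted set $A$, with a schedule, that minimizes $C(A)+\pi(J\setminus A)$.

For $d=1$ this is the problem of [5]. With zero release times and prohibitive penalties it is classical vector scheduling.

Our results are as follows. The lower bounds hold for all algorithms that make polynomially many queries to $\pi$, and they need no complexity assumption. They use monotone penalties and zero release times, so they do not depend on how release times are modelled.

| Dimension (with $d\le n$) | Upper bound | Lower bound |
|---|---|---|
| fixed $d\ge40$ | $2+(\log n)^{-\Omega(1/d)}$, polynomial time | $2+(\log n)^{-O(1/d)}$ |
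| $d=o(\log\log n)$ | $2+o(1)$, polynomial time | |
| $d=O(\log\log n)$ | $O(1)$, polynomial time | |
| $d/\log\log n\to\infty$ | $O(\sqrt{\log d})$, polynomially many queries | unbounded |
| $(\log\log n)^2\le d\le\frac{\log n}{\log\log n}$ | $O(\sqrt{\log d})$, expected polynomial time | $\Omega\big(\sqrt{\log d/\log\log d}\big)$ |
| $d\ge\log^4n$ | $O(\sqrt{\log d})$, polynomially many queries | $\Omega(\sqrt{\log d})$ |

Under the assumption of [13], ratio $O(\sqrt{\log d})$ is impossible in polynomial time for unrestricted $d$.

The difficulty in the upper bound is that both standard roundings lose too much. Covering the jobs by random machine configurations takes about $\log d$ rounds, and assigning jobs independently gives load about $\log d/\log\log d$. We show that after $\lambda$ rounds of covering, an independent assignment of the remaining jobs has a load tail that decays at rate $\lambda$. The total load is then $O(\lambda+\log d/\lambda)$. For the lower bound, we construct instances that have makespan $K$ with only $2^{O(K^2)}$ resources, but makespan 1 once a suitable random $O(1/K)$ fraction of the jobs is rejected.

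Several ingredients are borrowed. Threshold rounding for penalties is due to Bienstock et al. [14], and the Lovász extension was used for submodular penalties by Chudak and Nagano [15]. Sampling configurations and treating the remainder separately is the method of Bansal, Caprara and Sviridenko [16]. Greedy reassignment of the overflow of a random assignment appears in [12]. The low-dimensional algorithm builds on [9,10]. The functions that hide a cheap rejected set are those of Goemans et al. [17] and Svitkina and Fleischer [18].

Section 2 collects the basic lemmas. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Terminologies and Key Lemmas

Logarithms are binary unless written $\ln$, and asymptotic bounds in $d$ refer to $d\ge2$. We write $p_k(X)=\sum_{j\in X}p_{jk}$ for the *load* of $X$ on resource $k$. We assume that $m\le n$ and that all numbers, including the values of $\pi$, have a known common denominator and a known bound on their bit length. The symbol $\mathrm{poly}$ denotes a polynomial in $n$, $d$ and this length.

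The function $c$ is monotone and satisfies

$$c(X\cup Y)\le c(X)+c(Y),\qquad \max_kp_k(X)\le c(X)\le\max_{j\in X}r_j+\max_kp_k(X).\tag{1}$$

Fix an optimal accepted set $A^*$ and let $C^*=C(A^*)$. Following [5], let $u_j=r_j+\|p_j\|_\infty$. The case $C^*=0$ is handled by one submodular minimization over the jobs with $u_j=0$, and our algorithms always include this candidate.

Otherwise $u\le C^*\le nu$, where $u=\max_{j\in A^*}u_j$. Hence one of the *trial values* $T=(1+\varepsilon)^iu_j>0$, with $0\le i\le\lceil\log_{1+\varepsilon}n\rceil$, satisfies $C^*\le T\le(1+\varepsilon)C^*$. For each trial value we scale so that $T=1$. Jobs with $u_j>1$ must then be rejected, and their coordinates are fixed to zero in every polytope below.

**Lemma 1.** *Let $0<\theta<1$, and let $P\subseteq[0,1]^J$ be a nonempty polytope of polynomial facet complexity with a separation oracle. In oracle-polynomial time we can find $x\in P$ and $A\subseteq\{j:x_j\ge\theta\}$ with the following property. If $P$ contains the indicator vector of $A^*$, then $\pi(J\setminus A)\le\pi(J\setminus A^*)/(1-\theta)$.*

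**Proof.** The function $f(A)=\pi(J\setminus A)$ is submodular. Its Lovász extension $\hat f(x)=\int_0^1f(\{j:x_j\ge y\})\,dy$ is convex and agrees with $f$ on indicator vectors [19]. Find a minimizer $x$ of $\hat f$ over $P$ by the ellipsoid method [20]. Since $f\ge0$, the best of the at most $n+1$ level sets with $y\in[\theta,1]$ has value at most $\hat f(x)/(1-\theta)$. $\square$

For the lower bounds, take sets $R\subseteq E\subseteq J$, an integer $\alpha\ge1$ and a number $\beta\ge0$. Define

$$g(S)=\frac{\min\{|S\cap E|,\alpha\}}{\alpha},\qquad g_R(S)=\frac{\min\big\{|(S\cap E)\setminus R|+\min\{|S\cap R|,\beta\},\ \alpha\big\}}{\alpha}.\tag{2}$$

Both functions are monotone and submodular, and $g_R(R)\le\beta/\alpha$.

**Lemma 2.** *Let $R$ be random, with $\Pr[|S\cap R|>\beta]\le\delta$ for every $S\subseteq E$ of size at most $\alpha$. Then $\Pr[g_R(S)\ne g(S)]\le\delta$ for every $S\subseteq J$.*

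**Proof.** We may assume $S\subseteq E$. If $|S|\le\alpha$, the functions agree unless $|S\cap R|>\beta$. Otherwise fix $S'\subseteq S$ of size $\alpha$. With probability at least $1-\delta$ we have $g_R(S')=1$, and then $g_R(S)=1=g(S)$. $\square$

In the lower bounds, a randomized algorithm has *ratio $\rho$* if, on every instance, it returns a $\rho$-approximate solution with probability at least $1/2$.

**Lemma 3.** *Fix the jobs and machines, with $n$ sufficiently large. Let $\pi_0$ be a penalty and $\pi_R$ a random penalty such that $\Pr[\pi_R(S)\neq\pi_0(S)]\le2n^{-\log n}$ for every $S$. Suppose that the optimum is at least $Z_0$ under $\pi_0$, and always at most $Z_1$ under $\pi_R$. Then every algorithm with at most $n^{(\log n)/2}$ queries has ratio at least $Z_0/Z_1$.*

**Proof.** Fix the random bits and run the algorithm on $\pi_0$. With probability greater than $1/2$, the function $\pi_R$ agrees with $\pi_0$ on all queries and on the set finally rejected. In that case the run on $\pi_R$ is identical, and its output costs at least $Z_0$. By averaging, for some fixed $R$ this happens with probability greater than $1/2$ over the random bits. $\square$

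We also use the following Chernoff bound. If $Y$ is a sum of independent variables with values in $[0,b]$, then

$$\mathbb{E}Y\le y/6\quad\Longrightarrow\quad\Pr[Y\ge y]\le2^{-y/b}.\tag{3}$$

## 3. Approximation Algorithms

### 3.1. Arbitrary Dimension

Let $\lambda=\lceil\sqrt{\ln(2d)}\rceil$, so that $\lambda\le d$ and $e^{\lambda^2}\ge2d$. Call a job *large* if $\|p_j\|_\infty>1/d$.

**Lemma 4.** *Let $A$ be a set of jobs with all $p_{jk}\le1$ and all $p_k(A)\le2m$. Suppose that we can sample a random set $X$ whose loads are always at most 2, such that $\Pr[j\in X]\ge1/(2m)$ for every large $j\in A$. Then in expected polynomial time we can assign $A$ to the $m$ machines with all loads at most $12\lambda+7$.*

**Proof.** Let $\Lambda=4\lambda+4$. The assignment has three stages.

1. Each machine draws $4\lambda$ independent samples of $X$. Every large job of $A$ that occurs in a sample goes to one machine that drew it.
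2. Every other job of $A$ goes to an independent, uniformly random machine. Let $L_{ik}$ be the load that these jobs put on resource $k$ of machine $i$.
3. Every machine with $\max_kL_{ik}>\Lambda$ gives up its jobs from stage 2. They are reassigned by list scheduling, as scalar jobs of size $\|p_j\|_\infty$, ignoring the earlier loads.

Stage 1 creates loads of at most $8\lambda$. To analyze stage 2, fix $i$ and $k$. For every set $F\subseteq A$ of large jobs,

$$\Pr[X\cap F\ne\emptyset]\ \ge\ \tfrac12\,\mathbb{E}\,p_k(X\cap F)\ \ge\ \frac{p_k(F)}{4m}.$$

Thus all $4\lambda m$ samples miss $F$ with probability at most $e^{-\lambda p_k(F)}$.

Let $I_j$ indicate that job $j$ is sent to machine $i$ in stage 2. For every $F\subseteq A$ it follows that

$$\mathbb{E}\prod_{j\in F}I_j\ \le\ m^{-|F|}\prod_{j\in F,\ j\text{ large}}e^{-\lambda p_{jk}}.$$

Expand $e^{\lambda L_{ik}}=\prod_{j\in A}\big(1+(e^{\lambda p_{jk}}-1)I_j\big)$ and apply this bound to each term. We obtain

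$$\mathbb{E}\,e^{\lambda L_{ik}}\le\prod_{j\text{ large}}\Big(1+\frac{1-e^{-\lambda p_{jk}}}{m}\Big)\prod_{j\text{ not large}}\Big(1+\frac{e^{\lambda p_{jk}}-1}{m}\Big)\le e^{2\lambda p_k(A)/m}\le e^{4\lambda}.\tag{4}$$

Here we used $\lambda p_{jk}\le1$ for jobs that are not large, and $e^y-1\le2y$ on $[0,1]$.

The total size given up by machine $i$ is at most $d\sum_kL_{ik}\mathbf{1}[L_{ik}>\Lambda]$. For $y>\Lambda$ we have $y\le\Lambda e^{\lambda(y-\Lambda)}$. By (4), the expectation of this total is at most

$$d^2\Lambda e^{4\lambda-\lambda\Lambda}=d^2\Lambda e^{-4\lambda^2}\le(\lambda+1)e^{-2\lambda^2}\le1.$$

With probability at least $1/2$, the jobs of stage 3 therefore have total size at most $2m$. We repeat the procedure until this happens. List scheduling then adds at most 3 to each load, for a total of $8\lambda+\Lambda+3$. $\square$

A *configuration* is a set $X$ of at most $d^2$ large jobs with $\sum_{j\in X}\lfloor d^2p_{jk}\rfloor\le d^2$ for every $k$. Its loads are at most 2. Conversely, every set of large jobs with loads at most 1 is a configuration, because its sizes $\|p_j\|_\infty$ sum to at most $d$. Let $Q$ be the convex hull of the indicator vectors of configurations.

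> **Algorithm 1**
>
> 1. For each trial value $T$, with $\varepsilon=1$, perform steps 2–4.
> 2. Let $P$ consist of all $x\in[0,1]^J$ such that $\sum_jp_{jk}x_j\le m$ for every $k$ and the restriction of $x/m$ to the large jobs lies in $Q$.
> 3. Obtain $x$ and $A$ from Lemma 1 with $\theta=1/2$.
> 4. Write the restriction of $x/m$ as a convex combination of configurations. Assign $A$ by Lemma 4, sampling from this combination, and reject $J\setminus A$.
> 5. Return the best solution found.

**Theorem 1.** *Algorithm 1 always returns a solution within a factor $24\lambda+16=O(\sqrt{\log d})$ of the optimum. It makes $\mathrm{poly}$ queries to $\pi$ and runs in expected time $d^{O(d)}\,\mathrm{poly}$.*

**Proof.** A configuration of maximum weight can be found by dynamic programming over the $(d^2+1)^{d+1}$ values of the cardinality and the rounded loads. By the equivalence of optimization and separation [20], we can separate over $Q$, and decompose its points into vertices, in time $d^{O(d)}\,\mathrm{poly}$. These operations do not query $\pi$. This gives the bounds on time and queries.

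Since $x_j\ge1/2$ on $A$, the hypotheses of Lemma 4 hold for every trial value. Consider one with $C^*\le T\le2C^*$. The large jobs on each machine of the optimal schedule form a configuration, so $P$ contains the indicator vector of $A^*$. Hence $\pi(J\setminus A)\le2\pi(J\setminus A^*)$. All accepted jobs are released by time $T$. By (1), the makespan is at most $(12\lambda+8)T\le(24\lambda+16)C^*$. $\square$

### 3.2. Low Dimension

Let $1/\varepsilon\ge10$ be an integer, and fix a trial value $T=1$. A job with $p_j=0$ and $r_j\le1$ can be added to a machine without raising $\max\{c(X),1\}$. We leave such jobs out of the following classification.

For each other job with $u_j\le1$, let $s_j=\frac1d\sum_kp_{jk}$ be its mean coordinate. Obtain its *direction* $q_j$ by rounding each coordinate of $p_j/s_j$ up to a multiple of $\varepsilon$. Then

$$p_{jk}\le s_jq_{jk}\le p_{jk}+\varepsilon s_j,\qquad q_{jk}\le d,\qquad d\le\sum_kq_{jk}\le(1+\varepsilon)d.$$

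There are at most $\binom{d/\varepsilon+2d}{d}=(1/\varepsilon)^{O(d)}$ directions. Round release times up to multiples of $\varepsilon$. A *group* is a pair of a direction and a rounded release time. Let $G$ be the number of possible groups, and put $\eta=\varepsilon/(dG)$.

We divide the jobs into classes, each represented by an *item* with the rounded release time of its group.

- The jobs of a group with $s_j\le\eta$ form one *small class*. They have weights $a_j=s_j/\eta$, and their item has vector $\eta q_j$.
- For any other job, round $s_j$ up to a multiple $\bar s_j$ of $\varepsilon\eta$. Jobs with the same group and the same $\bar s_j$ form a class. They have weights $a_j=1$, and their item has vector $\bar s_jq_j$.

There are $t=(1/\varepsilon)^{O(d)}$ classes. The *profile* $\nu(A)$ of a job set $A$ consists of $\nu_\tau(A)=\lceil\sum_{j\in A\cap\tau}a_j\rceil$ items of each class $\tau$.

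**Lemma 5.** *If $C(A)\le1$, then $\nu(A)$ has a schedule of makespan at most $1+5\varepsilon$. Conversely, a schedule of $\nu(A)$ with makespan at most $L$, where $L\ge1$, yields in polynomial time a schedule of $A$ with makespan at most $L+\varepsilon$.*

**Proof.** Consider a machine that finishes by time 1. Its jobs satisfy $\sum_j s_j\le1$. Rounding release times delays it by at most $\varepsilon$. Rounding directions adds at most $\varepsilon$ to each load, and rounding the $s_j$ adds at most $\varepsilon(1+\varepsilon)$. Now replace its jobs in each small class by $\lceil\sum a_j\rceil$ items. This adds at most $Gd\eta=\varepsilon$. Together the machines hold at least the items of $\nu(A)$, which proves the first claim.

For the converse, replace items outside the small classes by the corresponding jobs. For each small class, go through the machines holding its items. Give jobs to each machine until their weight reaches its number of items or the jobs run out. The excess is at most one item per small class, and hence at most $\varepsilon$ per resource. $\square$

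> **Algorithm 2**
>
> 1. For each trial value $T$, and each vector $b$ with entries $b_\tau\in\{0\}\cup\{(1+\varepsilon)^i:0\le i\le\lceil\log_{1+\varepsilon}n\rceil\}$, perform steps 2–4.
> 2. Let $P=\{x\in[0,1]^J:\sum_{j\in\tau}a_jx_j\le b_\tau\text{ for every class }\tau\}$.
> 3. Obtain $x$ and $A$ from Lemma 1 with $\theta=(1+\varepsilon)/2$.
> 4. If $\nu(A)$ has a schedule of makespan at most $2+10\varepsilon$, convert it by Lemma 5 and reject $J\setminus A$.
> 5. Return the best solution found.

**Theorem 2.** *Algorithm 2 is a deterministic $(2+15\varepsilon)$-approximation with running time $2^{(1/\varepsilon)^{O(d)}}\mathrm{poly}$.*

**Proof.** Consider an iteration with $C^*\le T\le(1+\varepsilon)C^*$ and $\nu(A^*)\le b\le(1+\varepsilon)\nu(A^*)$. The indicator vector of $A^*$ lies in $P$, so the penalty is at most $\frac{2}{1-\varepsilon}\pi(J\setminus A^*)$. Moreover,

$$\sum_{j\in A\cap\tau}a_j\le b_\tau/\theta\le2\nu_\tau(A^*).$$

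The right side is an integer, so $\nu(A)\le2\nu(A^*)$. By Lemma 5 and (1), the test in step 4 succeeds. The resulting makespan is at most $(2+11\varepsilon)T\le(2+15\varepsilon)C^*$.

The number of vectors $b$ is at most $(3/\varepsilon)^t(1+\ln n)^t\le(3/\varepsilon)^t\,t!\,en$.

In step 4, a machine holds at most $3/\eta$ items, because each item has mean coordinate at least $\eta$. List the at most $(3/\eta+1)^t$ feasible contents of a machine. The test is then an integer program with one nonnegative variable per content and $t+1$ equations. Eisenbrand and Weismantel [21] solve such a program with $h$ equations, coefficients bounded by $\Delta$ and right-hand sides bounded by $n$ in time $(h\Delta)^{O(h)}n^2$. Taking $\Delta=3/\eta$ gives the claimed time. $\square$

**Corollary 1.** *In deterministic polynomial time we can attain:*

- *ratio $2+(\log n)^{-c_1/d}$ for fixed $d$ and sufficiently large $n$, where $c_1>0$ is an absolute constant;*
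- *ratio $2+o(1)$ for $d=o(\log\log n)$;*
- *ratio $O(1)$ for $d=O(\log\log n)$.*

**Proof.** For the first two claims, take $1/\varepsilon=\lfloor(\log n)^{c'/d}\rfloor$ with a sufficiently small constant $c'$. For the third, merge the resources in sets of at most $h$ by adding their coordinates. This raises every finishing time by a factor between 1 and $h$. For a sufficiently large constant $h$, Algorithm 2 with $\varepsilon=1/10$ takes polynomial time on the merged instance. $\square$

## 4. Lower Bounds

All release times in this section are zero. We pad instances with unused resources, and with jobs of vector zero that do not affect the penalty. All numbers have $O(\log n)$ bits.

### 4.1. Growing Dimension

Let $K$ be a sufficiently large integer, and put $N=48K^2$ and $M=2^{17K}$. Write $[N]=\{1,\dots,N\}$. A *point* is a pair $(\ell,a)\in[N]\times[M]$, and $\ell$ is its *label*. A vector $v\in[M]^N$ *passes through* the points $(\ell,v_\ell)$.

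**Lemma 6.** *There is a list $V$ of $M^2$ vectors in $[M]^N$ with the following properties.*

*(a) At most $N$ vectors of $V$ pass through any two given distinct points.*

*(b) Let $H$ be a set of at most $8KM$ points, with at most $M/2$ points of each label. Then at least $2^{K-1}M$ vectors of $V$ avoid $H$.*

**Proof.** Choose the vectors independently and uniformly. Property (a) fails with probability at most $(NM)^2/N!=o(1)$.

For (b), suppose that $H$ has $y_\ell M$ points of label $\ell$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, a random vector avoids $H$ with probability $\prod_\ell(1-y_\ell)\ge4^{-8K}$. The expected number of such vectors is at least $2^KM$. By the Chernoff bound, there are fewer than $2^{K-1}M$ with probability at most $\exp(-2^KM/8)$. A union bound over the $2^{NM}$ sets of points completes the proof. $\square$

A *block* has one job $(\sigma,v)$ for each entry $v$ of $V$ and each $\sigma\subseteq[N]$ with $|\sigma|<8K$. We call $\sigma$ the *pattern* of the job, and $\{(\ell,v_\ell):\ell\notin\sigma\}$ its *support*. A block has

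$$n_0\le N^{8K}M^2=2^{O(K\log K)}$$

jobs. Different blocks use disjoint copies of the set of points.

A *clash* is a set of $K$ jobs with pairwise disjoint supports such that, in each block, the union of their patterns has fewer than $8K$ labels. We will choose the resources so that a clash on one machine causes load $K$. The next proof uses the high-degree argument for hypergraph matchings that goes back to Erdős [22].

**Lemma 7.** *If all jobs of $B$ blocks are assigned to at most $2BM$ machines, then some machine holds a clash.*

**Proof.** Suppose that no machine holds a clash, and let $\Delta=KN^2+1$. Call a point *heavy for $(i,\sigma)$* if it lies in the supports of at least $\Delta$ jobs of pattern $\sigma$ on machine $i$. Fix any pattern $\sigma_b$ for each block $b$, and any machine $i$.

*Claim 1. Over all blocks $b$ together, fewer than $K$ points are heavy for some $(i,\sigma)$ with $\sigma\subseteq\sigma_b$.*

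Suppose that $w_1,\dots,w_K$ are distinct such points. For $s=1,\dots,K$, choose one of the jobs witnessing that $w_s$ is heavy, so that its support avoids the earlier supports and $w_{s+1},\dots,w_K$. At most $KN$ points are forbidden, and $w_s$ is not one of them. By Lemma 6(a), each forbidden point excludes at most $N$ candidates, so a choice exists. The chosen jobs form a clash, a contradiction.

*Claim 2. Over all blocks $b$ together, machine $i$ holds at most $KN\Delta$ jobs of pattern $\sigma_b$ whose supports contain no point heavy for $(i,\sigma_b)$.*

A maximal family of such jobs with disjoint supports has fewer than $K$ members. Their supports contain at most $KN$ points, and every such job uses one of these points. Each of these points is used by fewer than $\Delta$ such jobs. This proves Claim 2.

Now let $H_b$ be the set of points of block $b$ that are heavy for $(i,\sigma_b)$ for some machine $i$. Claim 1 gives $\sum_b|H_b|<2BMK$. By Claim 2, there are at most $2BM\cdot KN\Delta$ pairs $(b,v)$ such that $v$ avoids $H_b$.

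By Markov's inequality, at least $B/2$ blocks have both $|H_b|\le8KM$ and at most $8KN\Delta M$ vectors avoiding $H_b$. Since $8KN\Delta<2^{K-1}$, Lemma 6(b) shows that in each of these blocks, $H_b$ has more than $M/2$ points of some label $\ell_b$. Supports of pattern $\sigma_b$ use no label in $\sigma_b$, so $\ell_b\notin\sigma_b$.

We apply this conclusion in rounds, starting with all $\sigma_b=\emptyset$. In each round, for each of these blocks, record the points of $H_b$ with label $\ell_b$, and then add $\ell_b$ to $\sigma_b$. No label is used twice in a block, so each round records more than $BM/4$ new points.

At the start of round $s$ we have $|\sigma_b|<s$, so $8K$ rounds can be performed. They record more than $2BMK$ points. Each is heavy for a pattern contained in the $\sigma_b$ used in the last round. This contradicts Claim 1, summed over the machines. $\square$

**Theorem 3.** *There are absolute constants $c_2,D_0>0$ such that the following holds for all sufficiently large $n$ and all $d\le n$. Consider any randomized algorithm that makes at most $n^{(\log n)/2}$ queries on instances with $n$ jobs and dimension $d$.*

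*(a) If $d\ge\log^4n$, its ratio is at least $c_2\sqrt{\log d}$.*

*(b) If $D=d/\log\log n\ge D_0$, its ratio is at least $c_2\sqrt{\log D/\log\log D}$.*

**Proof.** Let $B=Kn_0\lceil\log^2n\rceil$, with $K$ chosen below. In both constructions, a resource is specified by a set of jobs with pairwise disjoint supports. These jobs need one unit of the resource, and all other jobs need none.

*Construction for (a).* Take $B$ blocks that share the same $M$ machines. Create one resource for each clash lying inside a single block. To count these clashes, choose first the union of the patterns and then the $K$ jobs. Each block has at most

$$N^{8K}(2^{8K}M^2)^K\le2^{43K^2}$$

clashes. For $K=\lfloor\sqrt{(\log d)/88}\rfloor$, the number of resources is at most $2^{44K^2}\log^2n\le d$.

*Construction for (b).* Take $2B$ blocks and $2BM$ machines, and associate $M$ different machines with each block. Generate a random resource as follows. Select every job independently with probability $1/n_0$. Then discard the selection in each block where two selected supports meet.

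A given clash touches at most $K$ blocks. The selection in these blocks equals the clash with probability at least $n_0^{-K}(1-1/n_0)^{Kn_0}\ge(4n_0)^{-K}$. There are at most $(2Bn_0)^K$ clashes. Hence some family of at most

$$(4n_0)^KK\ln(2Bn_0)+1\ \le\ 2^{O(K^2\log K)}\log\log n$$

resources contains every clash in one of its members. This number is at most $d$ for a suitable $K=\Theta(\sqrt{\log D/\log\log D})$.

Both constructions have at most $2Bn_0=n^{o(1)}$ jobs, so they can be padded to $n$ jobs.

*Few rejections leave a large makespan.* Suppose that fewer than $B$ jobs are rejected. Then one block is intact in (a), and $B$ blocks are intact in (b). By Lemma 7, some machine holds a clash from these blocks, so the makespan is at least $K$.

*A random rejected set gives makespan 1.* Choose a uniform label $\ell_b$ for each block, independently. Let $R$ consist of the jobs $(\sigma,v)$ of each block $b$ with $\ell_b\in\sigma$. Put every other job of block $b$ on machine number $v_{\ell_b}$ among the $M$ machines of that block. Jobs of one block on one machine share a point, so they share no resource. Jobs of different blocks share no resource in (a), and no machine in (b). The makespan is therefore at most 1.

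*The rejected set can be hidden.* Each job lies in $R$ with probability less than $8K/N=1/(6K)$. For $|S|\le B$, the quantity $|S\cap R|$ is a sum of independent block contributions in $[0,n_0]$, with mean at most $B/(6K)$. By (3),

$$\Pr[|S\cap R|>B/K]\le2^{-B/(Kn_0)}\le n^{-\log n}.$$

Use (2) with $E$ the set of all block jobs, $\alpha=B$ and $\beta=B/K$. Set $\pi_0=Kg$ and $\pi_R=Kg_R$. Under $\pi_0$, every solution has makespan at least $K$ or penalty $K$. Under $\pi_R$, rejecting $R$ gives a solution of cost at most 2. Lemmas 2 and 3 give ratio at least $K/2$. $\square$

The *configuration LP* of classical vector scheduling, for a target $T$, assigns nonnegative weights to the job sets whose loads are at most $T$. The weights must sum to $m$ and cover each job with weight at least 1. Its integrality gap is the supremum of the optimal makespan divided by the least feasible $T$.

**Corollary 2.** *On identical machines, the configuration LP of $d$-dimensional vector scheduling has integrality gap $\Theta(\sqrt{\log d})$.*

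**Proof.** For the upper bound, scale to $T=1$ and apply Lemma 4, sampling sets in proportion to their weights.

For the lower bound, take one block of construction (a) with $K=\lfloor\sqrt{(\log d)/43}\rfloor$. Its makespan on $M$ machines is at least $K$. Let $X_{\ell,a}$ be the set of jobs whose support contains $(\ell,a)$. Its loads are at most 1. Give weight $1/N$ to each set $X_{\ell,a}\cup X_{\ell,a+1}$, with $a$ taken modulo $M$. The total weight is $M$, and job $(\sigma,v)$ is covered with weight $2(1-|\sigma|/N)\ge1$. Thus $T=2$ is feasible. $\square$

### 4.2. Fixed Dimension

We now show that the excess over 2 in Corollary 1 is necessary. Let $\Gamma$ be the complete four-partite graph with three vertices in each part. It has 54 edges. A *star* is the set of nine edges at a vertex. Let $U\subseteq\mathbb{Q}^{54}$ be the span of the indicator vectors of the stars.

**Lemma 8.** *If a set $S$ of at most 18 edges has its indicator vector in $U$, then $S$ contains an even number of edges of every triangle.*

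**Proof.** Write $\mathbf{1}_S(uv)=y_u+y_v$. Every vertex lies in a triangle, so $y_u\in\{-\frac12,0,\frac12,1\}$. Since $\Gamma$ is connected, the values are either all integers or all $\pm\frac12$.

In the second case the negative vertices form an independent set, so there are at most three of them. Then $|S|=9\sum_uy_u\ge27$, which is excluded. Hence the values are integers, and a triangle $uvw$ contains $2(y_u+y_v+y_w)$ edges of $S$. $\square$

**Theorem 4.** *Fix $d\ge40$. For sufficiently large $n$, every randomized algorithm with at most $n^{(\log n)/2}$ queries has ratio at least $2+(\log n)^{-1600/d}$. In particular, no 2-approximation makes polynomially many queries.*

**Proof.** Let $h=\lceil\log^{40}n\rceil$, and take $1250h^2$ disjoint copies of $\Gamma$. We first give every edge $e$ a vector $v_e\in\mathbb{Z}^{d-1}$ with coordinate sum zero, such that:

(i) the vectors of every star sum to zero;

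(ii) if the vectors of 18 edges sum to zero, then the part of this edge set in each copy has its indicator vector in $U$.

Fix an integer basis of $U^\perp$. For each copy and each of the first $d-2$ coordinates, take a combination of this basis with independent uniform coefficients in $\{1,\dots,L\}$. Choose the last coordinate to make the coordinate sum zero. Then (i) holds.

If some part of an edge set has its indicator vector outside $U$, the set sums to zero with probability at most $L^{-(d-2)}$. There are $O(h^{36})$ sets of 18 edges, so (ii) holds with positive probability for some $L=\Theta(h^{36/(d-2)})$. Fix such a choice. Let $W=\Theta(h^{36/(d-2)})$ be an integer bounding the absolute values of all entries, and put $\gamma=1/(180W)$.

*The instance.* There are $m=3754h^2$ machines and $m+h$ *unit jobs* with vector $(1,0,\dots,0)$. Each edge $e$ gives an *edge job* with vector $(0,\frac19\mathbf{1}+\gamma v_e)$. We pad to $n$ jobs.

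A star has loads at most 1, and so do any eight edge jobs. Nineteen edge jobs have a load of at least $19/9\ge2+\gamma$. Eighteen edge jobs also have a load of at least $2+\gamma$, unless their vectors $v_e$ sum to zero.

*Few rejections leave a large makespan.* If fewer than $h$ unit jobs are rejected, the makespan is at least 2. We claim that if fewer than $h$ edge jobs are rejected, it is at least $2+\gamma$.

Suppose otherwise. Every machine holds at most 18 edge jobs, and the instance has $18m-72h^2$ edge jobs. So at most $73h^2$ machines hold fewer than 18. The edge jobs that are rejected or lie on these machines number at most $h+17\cdot73h^2<1250h^2$.

Some copy of $\Gamma$ therefore lies entirely on machines with 18 edge jobs whose vectors sum to zero. By (ii) and Lemma 8, each of these machines holds an even number of the edges of a fixed triangle in that copy. A triangle has three edges, which is a contradiction.

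*A random solution of makespan 1.* Split the unit jobs into $h$ equal batches, and reject one uniformly chosen job from each. This gives a set $R_1$ and leaves one unit job per machine.

Split the copies of $\Gamma$ into $h^2$ batches of 1250. In each batch, choose one copy uniformly and accept all its jobs, using seven machines. In every other copy, choose one of the four parts uniformly and accept its three stars, using three machines. Each batch uses $7+3\cdot1249=3754$ machines. The other edge jobs form $R_2$, and each edge job lies in $R_2$ with probability $\frac12-\frac1{2500}$. All choices are independent, and the makespan is 1.

*The rejected sets can be hidden.* A set of at most $h$ unit jobs meets $R_1$ in less than one job in expectation. By (3), it meets $R_1$ in more than $\beta_1=\lceil h^{1/20}\rceil$ jobs with probability at most $n^{-\log n}$.

A set of at most $h$ edge jobs touches at most $h$ batches, each of constant size. By Hoeffding's inequality, it meets $R_2$ in more than $\beta_2=(\frac12-\frac1{5000})h$ jobs with probability $e^{-\Omega(h)}\le n^{-\log n}$.

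Apply (2) with $\alpha=h$ to the unit jobs and to the edge jobs, using $\beta_1$ and $\beta_2$ respectively. Denote the resulting functions by superscripts, and set

$$\pi_0=2g^{(1)}+\gamma g^{(2)},\qquad\pi_R=2g^{(1)}_{R_1}+\gamma g^{(2)}_{R_2}.$$

By Lemma 2, these penalties differ on any given set with probability at most $2n^{-\log n}$.

Under $\pi_0$, a solution that rejects fewer than $h$ edge jobs has makespan at least $2+\gamma$. Any other solution pays $\gamma$ for edge jobs, and a further 2 in makespan or in penalty for unit jobs. So we may take $Z_0=2+\gamma$.

Under $\pi_R$, the optimum is at most $1+2\beta_1/h+(\frac12-\frac1{5000})\gamma$. For $d\ge40$ we have $36/(d-2)<19/20$, and hence $\beta_1/h=o(\gamma)$. We may therefore take $Z_1=1+\gamma/2-\gamma/6000$. Lemma 3 gives a ratio of at least

$$\frac{Z_0}{Z_1}\ \ge\ 2+\frac{\gamma}{6000}\ =\ 2+\Omega\big((\log n)^{-1440/(d-2)}\big).$$

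Since $1440/(d-2)<1600/d$, the theorem follows. $\square$

## 5. Conclusions

With polynomially many value queries, the best ratio for vector scheduling on identical machines with release times and submodular penalties is $\Theta(\sqrt{\log d})$. For $d\le n$, a constant ratio is attainable exactly when $d=O(\log\log n)$. The factor 2 suggested in [5] can be approached in every fixed dimension. For fixed $d\ge40$ it cannot be attained, and the excess is $(\log n)^{-\Theta(1/d)}$.

Two questions remain open. We do not know whether the factor 2 itself is attainable for $2\le d<40$. For $(\log\log n)^2\le d<\log^4n$, our upper and lower bounds differ by a factor of order $\sqrt{\log\log d}$.
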